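# Nonlinear optimality properties of principal components for elliptical functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an elliptical random element of a separable Hilbert space, with finite second moment and a scatter operator of infinite rank. We study the sets that best approximate $X$ in mean squared distance: curves and trees under a length penalty of weight $\tau$, and manifolds under a reproducing kernel penalty. Such a set could span an infinite-dimensional space. We show that every optimal tree, and every optimal manifold for an analytic kernel, spans exactly a finite-dimensional principal component subspace. When the eigenvalues are of order $j^{-p}$, $p>1$, the dimension for trees is of order $\log(1/\tau)$ as $\tau\to0$, whereas a non-elliptical law with the same covariance can require a power of $1/\tau$. Under the same eigenvalue condition, every optimal curve, and every optimal manifold for a Hölder kernel, lies within a distance exponentially small in $d$ of the span of the first $d$ principal components.

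*Key words:* Elliptical distributions, Functional data analysis, Principal components, Principal curves, Principal manifolds

*AMS Subject Classification:* 62H25, 62R10, 49Q10

## 1. Introduction

Principal components give the best linear summary of a random function. For elliptical distributions, Boente, Salibián Barrera and Tyler (2014) proved a strong form of this fact: among subspaces of a given dimension, the principal subspace leaves the stochastically smallest residual. They also showed that elliptical elements of infinite rank are Gaussian scale mixtures.

Many useful summaries are not linear. Principal curves were introduced by Hastie and Stuetzle (1989) and given a variational definition by Kégl *et al.* (2000); see also Lu and Slepčev (2016), Delattre and Fischer (2020) and, in metric spaces, Warren *et al.* (2025). Allowing branches leads to the average-distance problem of Buttazzo *et al.* (2002), and allowing several parameters leads to the regularized principal manifolds of Smola *et al.* (2001). Chen and Müller (2012) make the case for nonlinear representations of functional data.

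A natural way to compute such a summary is to retain $d$ principal scores and fit it to them. The question is what the first step loses. The immediate bound is the discarded variance, which for Brownian motion decays only like $1/d$.

Earlier answers concern finite sets. The $n$ principal points of an elliptical law span a principal subspace (Tarpey *et al.*, 1995; Luschgy and Pagès, 2002; Bali and Boente, 2009), and Luschgy and Pagès (2014) bound its dimension from below in the Gaussian case. For arbitrary data, about $n/\varepsilon$ components preserve the $n$-means cost up to a factor $1+\varepsilon$ (Cohen *et al.*, 2015). In these problems finite dimensionality is automatic. A curve, however short, can span the whole space, and we know of no earlier result that confines an optimal one to finitely many components.

We show that, under ellipticity, the loss is far smaller than the discarded variance and in important cases is zero. Section 2 defines the problems. Section 3.1 proves that any compact set can be mapped linearly into a principal subspace, by a contraction in mean square, at a cost governed by a Gaussian small ball probability. For power-law eigenvalues, it follows that optimal curves, trees and manifolds have exponentially decaying coefficients. Section 3.2 shows that optimal trees lie exactly in a finite-dimensional principal subspace and, for power-law eigenvalues, finds the order of its dimension. Section 3.3 proves exact finite dimensionality for manifolds of any dimension with an analytic kernel. For unbranched curves and non-analytic kernels, we obtain exactness only when the minimizer is bi-Lipschitz. Section 4 discusses consequences, and the Appendix contains the auxiliary proofs.

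The idea is that a set of low complexity leaves a large residual in the leading coordinates. A late coordinate of the set is therefore better spent along a random leading direction, except on the rare event that this residual is small.

## 2. Principal curves, trees and manifolds over Hilbert spaces

Let $X$ be a centered elliptical element of a separable Hilbert space $\mathcal H$, with $\mathbb E\|X\|^2<\infty$, $\mathbb P(X=0)=0$ and scatter operator $\Gamma$ of infinite rank. By Proposition 2.1 of Boente *et al.* (2014), we may write
$$X=SV,\qquad V=\sum_{j\ge1}\lambda_j^{1/2}\xi_j\phi_j .$$
Here $S>0$ is independent of the i.i.d. standard normal variables $\xi_j$, and $\lambda_1\ge\lambda_2\ge\dots>0$ are the eigenvalues of $\Gamma$, with $\sum\lambda_j<\infty$. We take $\mathcal H$ to be the closed span of the eigenfunctions $\phi_j$.

Write $x_j=\langle x,\phi_j\rangle$ and $\|x\|_\Gamma^2=\langle\Gamma x,x\rangle$. Let $\Pi_d$ be the projection onto $\mathcal L_d=\operatorname{span}(\phi_1,\dots,\phi_d)$. Some results assume

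**(E)** $\ c_1j^{-p}\le\lambda_j\le c_2j^{-p}$ for all $j$, with $p>1$ and $c_1,c_2>0$.

For a compact set $\mathcal C$, put $D(\mathcal C)=\frac12\mathbb E\operatorname{dist}^2(X,\mathcal C)$. For a map $f$, $D(f)$ refers to its image.

**Definition 2.1.** *Given $\tau>0$, a principal curve, tree or manifold is a minimizer of $J(f)=D(f)+\tau P(f)$ in the corresponding class below.*

*(C) Curves: Lipschitz maps $f$ from a compact interval to $\mathcal H$, with $P(f)=\int\|f'\|$.*

*(T) Trees: Lipschitz maps from arbitrary finite metric trees to $\mathcal H$, with the same penalty.*

*(M) Manifolds: maps $f=\sum f_j\phi_j$ on $\Omega=[0,1]^k$ with $P(f)=\sum_j\|f_j\|_{\mathcal K}^2<\infty$. Here $\mathcal K$ is a Hilbert space of functions on $\Omega$ such that, for some $C_0$ and $\alpha\in(0,1]$,*
$$|g(t)|\le C_0\|g\|_{\mathcal K},\qquad |g(s)-g(t)|\le C_0\|g\|_{\mathcal K}|s-t|^\alpha .$$

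Minimizers exist in all three classes (Proposition A.1). They need not be unique, and our results apply to each of them. We set $Q=2+1/\tau$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the law of $X$ and on $\mathcal K$, and may change from line to line.

Let $f$ be a minimizer and $R=\sup\|f\|$. Comparison with the zero map gives $P(f)\le\mathbb E\|X\|^2/(2\tau)$. We parametrize curves and trees by arc length, write $L=P(f)$, and let $T$ be a measurable choice of a parameter for which $f(T)$ is nearest to $X$. Translations preserve length, so $\mathbb Ef(T)=0$. Consequently,
$$R\le L\le CQ,\qquad \sup\|f-\Pi_df\|^2\le L\,W_d,\qquad\text{where } W_d=\int\|f'-\Pi_df'\|^2. \tag{1}$$

The next result adapts the principal subspace theorem of Tarpey *et al.* (1995). It leaves finite dimensionality as the point to be proved.

**Proposition 2.1.** *If a principal curve, tree or manifold spans a space $\mathcal M$ of finite dimension $d$, then $\mathcal M$ is spanned by eigenfunctions associated with $\lambda_1,\dots,\lambda_d$.*

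PROOF. Let $e_1,\dots,e_d$ diagonalize the compression of $\Gamma$ to $\mathcal M$, with ordered eigenvalues $\mu_i$. The min–max principle gives $\mu_i\le\lambda_i$. No function $\langle f,e_i\rangle$ is constant: it is not identically zero, and deleting a nonzero constant coordinate would lower $J$. Hence the convex function
$$u(x)=\max_t\{\langle f(t),x\rangle-\tfrac12\|f(t)\|^2\}$$
is not affine on any line parallel to $e_i$. Moreover, $D(f)=\frac12\mathbb E\|X\|^2-\mathbb Eu(X)$.

Apply the isometry $e_i\mapsto\phi_i$ to $f$. This preserves $P$. Its effect on $\mathbb Eu(X)$ is that of adding, given $S$, independent $N(0,S^2(\lambda_i-\mu_i))$ noise along each $e_i$. By Jensen's inequality, $J$ decreases strictly unless $\mu_i=\lambda_i$ for all $i$. The equality case of Ky Fan's trace inequality completes the proof. □

## 3. Nonlinear optimality properties of principal components

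### 3.1. Moving a compact set into a principal subspace

For $d\ge3$, define
$$q_d=\mathbb P\Big(\sum_{j=3}^d\lambda_j\xi_j^2\le4d\lambda_{d+1}\Big).$$
Since $d\lambda_{d+1}\to0$, we always have $q_d\to0$. Under (E),
$$q_d\le Ce^{-cd}. \tag{2}$$
Indeed, let $m=\lfloor\varepsilon d\rfloor$. For small fixed $\varepsilon$ and large $d$ we have $4d\lambda_{d+1}\le m\lambda_m/2$, so $q_d\le\mathbb P(\chi^2_{m-2}\le m/2)$.

Let $\mathcal M$ have codimension at most two in $\mathcal L_d$, with projection $\Pi_{\mathcal M}$. The ordered eigenvalues of the covariance of $\Pi_{\mathcal M}V$ dominate $\lambda_3,\dots,\lambda_d$. This is the comparison behind Proposition 3.2 of Boente *et al.* (2014). By Anderson (1955), shifting a centered ball cannot increase its Gaussian measure. Thus
$$\mathbb P\big(\|\Pi_{\mathcal M}(V-z)\|^2\le4d\lambda_{d+1}\big)\le q_d\qquad\text{for all }z\in\mathcal H. \tag{3}$$

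We use an interpolation with a smoothed maximum, as in Chatterjee's (2005) proof of the Sudakov–Fernique inequality. Fix $d<M\le\infty$ and $\nu\in\{0,1\}$, with $M<\infty$ if $\nu=1$. Let $G=\Pi_M-\Pi_d$, where $\Pi_\infty=I$. Let $B_r$ map the range of $G$ to $\mathcal L_d$, its entries being independent Brownian motions of variance $\nu r/(2d)$, independent of $X$. Set
$$A_r=I-G+\sqrt{1-r}\,G+B_rG,\qquad 0\le r\le1 .$$
Then
$$\mathbb E\|A_rx\|^2=\|x\|^2-r(1-\nu/2)\|Gx\|^2. \tag{4}$$

For a finite set $Z=\{z_1,\dots,z_N\}$ and $\beta>0$, put
$$\ell_a=\langle A_rz_a,X\rangle-\tfrac12\|A_rz_a\|^2,\qquad \pi_a=\frac{e^{\beta\ell_a}}{\sum_be^{\beta\ell_b}},\qquad U(r)=\frac1\beta\,\mathbb E\log\sum_ae^{\beta\ell_a}.$$
The function $U$ is continuous on $[0,1]$ and differs from $\frac12\mathbb E\|X\|^2-\mathbb ED(A_rZ)$ by at most $(\log N)/\beta$.

**Lemma 3.1.** *Let $g_a=Gz_a$ and $y_a=\Pi_d(X-A_rz_a)$. For $0<r<1$,*
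$$U'(r)\ge\frac\beta2\,\mathbb E\sum_{a<b}\pi_a\pi_b\Theta_{ab},\qquad \Theta_{ab}=\frac{\nu}{2d}\|y_a\otimes g_a-y_b\otimes g_b\|_{\rm HS}^2-S^2\|g_a-g_b\|_\Gamma^2 .$$

PROOF. As a function of the matrix $B_r$, $\ell_a$ has gradient $y_a\otimes g_a$ and Laplacian $-d\|g_a\|^2$. By the heat equation, $B_r$ contributes to $U'(r)$ the amount
$$\frac\nu{4d}\,\mathbb E\Big[-d\sum_a\pi_a\|g_a\|^2+\beta\sum_{a<b}\pi_a\pi_b\|y_a\otimes g_a-y_b\otimes g_b\|_{\rm HS}^2\Big].$$
The factor $\sqrt{1-r}$ contributes
$$\frac12\,\mathbb E\sum_a\pi_a\Big(\|g_a\|^2-\frac{\langle g_a,X\rangle}{\sqrt{1-r}}\Big).$$
Gaussian integration by parts, conditionally on $S$ and $B_r$, gives
$$\mathbb E\sum_a\pi_a\langle g_a,X\rangle=\beta\sqrt{1-r}\;\mathbb E\sum_{a<b}\pi_a\pi_bS^2\|g_a-g_b\|_\Gamma^2 .$$
Add the two contributions and drop the nonnegative term $\frac{2-\nu}4\mathbb E\sum_a\pi_a\|g_a\|^2$. All integrands grow at most quadratically in $X$ and $B_r$, which justifies the differentiations. □

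**Theorem 3.1.** *Let $\mathcal C$ be a compact subset of the centered ball of radius $R$, and let $N(\eta)$ be the least size of an $\eta$-net contained in $\mathcal C$. For each $d\ge3$, there are random bounded linear maps $A^{(M)}:\mathcal H\to\mathcal L_d$, $M>d$, that fix $\mathcal L_d$ and satisfy*
$$\mathbb E\|A^{(M)}x\|^2\le\|x\|^2-\tfrac12\|x-\Pi_dx\|^2 \tag{5}$$
*and*
$$\limsup_{M\to\infty}\mathbb ED(A^{(M)}\mathcal C)\le D(\mathcal C)+\varepsilon_d(\mathcal C),$$
*where*
$$\varepsilon_d(\mathcal C)=\inf_{\eta>0}\big\{(R+\mathbb E\|X\|)\,\eta+R\,\mathbb E\|X\|\,N(\eta)^2q_d\big\}.$$

PROOF. Take $\nu=1$ and $A^{(M)}=A_1\Pi_M$. Then (5) follows from (4). Let $Z_0\subset\mathcal C$ be an $\eta$-net with $N=N(\eta)$ points, and apply Lemma 3.1 to $Z=\Pi_MZ_0$.

Condition on $S$ and $B_r$. Pairs with $g_a=g_b$ have $\Theta_{ab}\ge0$. For any other pair, put
$$\delta=A_r(z_a-z_b),\qquad \mathcal M=\mathcal L_d\cap\{\delta,\Gamma\delta\}^\perp .$$
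Since $\Pi_{\mathcal M}y_a=\Pi_{\mathcal M}y_b$,
$$\|y_a\otimes g_a-y_b\otimes g_b\|_{\rm HS}\ge\|\Pi_{\mathcal M}y_a\|\,\|g_a-g_b\|.$$
Also $\|g_a-g_b\|_\Gamma^2\le\lambda_{d+1}\|g_a-g_b\|^2$. Therefore
$$\Theta_{ab}\ge-S^2\|g_a-g_b\|_\Gamma^2\,1_E,\qquad E=\{\|\Pi_{\mathcal M}y_a\|^2\le2d\lambda_{d+1}S^2\}.$$

By (3), $E$ has conditional probability at most $q_d$. Because $\mathcal M\perp\Gamma\delta$, it is conditionally independent of $\ell_a-\ell_b$. The latter is normal, with standard deviation $S\|\delta\|_\Gamma\ge S\sqrt{1-r}\,\|g_a-g_b\|_\Gamma$. Moreover, $\beta\pi_a\pi_b\le h(\ell_a-\ell_b)$, where $h(v)=\beta e^{\beta v}/(1+e^{\beta v})^2$ has integral one. It follows that
$$U'(r)\ge-\frac{q_d\,\mathbb ES}{2\sqrt{2\pi(1-r)}}\sum_{a<b}\|g_a-g_b\|_\Gamma .$$

Now $\|g_a-g_b\|_\Gamma\le2R\sqrt{\lambda_1}$ and $\sqrt{2\lambda_1/\pi}\,\mathbb ES=\mathbb E|X_1|$. Integrating over $r$ and letting $\beta\to\infty$, we obtain
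$$\mathbb ED(A^{(M)}\mathcal C)\le\mathbb ED(A_1Z)\le D(\Pi_MZ_0)+R\,\mathbb E\|X\|\,N^2q_d .$$
Finally, $D(\Pi_MZ_0)\to D(Z_0)\le D(\mathcal C)+(R+\mathbb E\|X\|)\eta$. □

**Theorem 3.2.** *Assume (E). Every principal curve, tree or manifold $f$ satisfies, for all $d\ge1$,*
$$\sup_t\|f(t)-\Pi_df(t)\|\le Q^Ce^{-cd},\qquad J(\Pi_df)-J(f)\le Q^Ce^{-cd}.$$

PROOF. We have $R\le Q^C$, so we may assume $d\ge3$. For $\eta\le1$, the image of $f$ has $N(\eta)\le Q^C\eta^{-m}$. In class (M) this holds with $m=k/\alpha$. In classes (C) and (T) it holds with $m=1$, since $N(\eta)\le1+2L/\eta$. Taking $\eta=q_d^{1/(2m+1)}$ and using (2) gives $\varepsilon_d\le Q^Ce^{-cd}$.

In classes (C) and (T), (5) and Jensen's inequality give $\mathbb EP(A^{(M)}f)\le L-W_d/4$.

In class (M), write $f=\sum_i e_i(\cdot)v_i$ with $(e_i)$ an orthonormal basis of $\mathcal K$ and $v_i\in\mathcal H$. Then $P(f)=\sum\|v_i\|^2$, and (5) gives
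$$\mathbb EP(A^{(M)}f)\le P(f)-\tfrac12\sum_{j>d}\|f_j\|_{\mathcal K}^2 .$$

Since $J(f)\le\mathbb EJ(A^{(M)}f)$, Theorem 3.1 bounds $W_d$, respectively $\sum_{j>d}\|f_j\|_{\mathcal K}^2$, by $4\varepsilon_d/\tau$. The first assertion follows from (1), respectively from $|f_j(t)|\le C_0\|f_j\|_{\mathcal K}$. For the second, projection does not increase $P$, and it increases $D$ by at most $(R+\mathbb E\|X\|)\sup\|f-\Pi_df\|$. □

### 3.2. Exact optimality for trees

A curve or tree parametrized by arc length is *$\kappa$-chord–arc* if $\operatorname{dist}(s,t)\le\kappa\|f(s)-f(t)\|$ for all parameters $s,t$.

**Theorem 3.3.** *Let $f$ be a principal tree, or a principal curve that is $\kappa$-chord–arc for some $\kappa<\infty$.*

*(a) The span of $f$ is a principal subspace of finite dimension $d(f)$.*

*(b) Under (E), $d(f)\le C\log Q$ for trees and $d(f)\le C\log(Q+\kappa)$ for curves.*

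*(c) Under (E), $d(f)\ge c\log(1/\tau)$ for all sufficiently small $\tau$.*

We need two lemmas. The first uses the pruning and loop-cutting arguments familiar from the average-distance problem (Buttazzo *et al.*, 2002; Lu and Slepčev, 2013).

**Lemma 3.2.** *A principal tree has at most $Q^C$ leaves and is $Q^C$-chord–arc.*

PROOF. Define a measure on the parameter tree by $\mu(I)=\mathbb E[(\|X\|+R)1_{T\in I}]$, and write its total mass as $\tau n_0$. By (1), $n_0\le Q^C$. Deleting an arc $I$ of length $h$ while retaining one of its endpoints increases $D$ by at most $h\mu(I)$. Every terminal arc therefore has $\mu(I)\ge\tau$. So there are at most $n_0$ leaves, and at most $n_0$ branch points.

Divide the arc from $s$ to $t$ into $n_1=\lfloor3n_0\rfloor+1$ open pieces of equal length $h$. One piece contains no branch point and has $\mu(I)\le\tau/2$. Delete it and join $f(s)$ to $f(t)$ by a segment. The result is a tree, so minimality gives
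$$\|f(s)-f(t)\|\ge h/2=\operatorname{dist}(s,t)/(2n_1).\qquad\square$$

The second lemma replaces the factor $N^2$ in Theorem 3.1 by a quantity that is independent of the net and quadratic in the late coordinates. For $\delta\ne0$, write $\delta^-=\Pi_d\delta$, $\delta^+=\delta-\delta^-$ and
$$\omega(\delta)=\frac{\|\delta^+\|^2}{\|\delta\|^2}\sum_i\min(\lambda_i,\lambda_{d+1})\,\delta_i^2 .$$
The sum equals $\lambda_{d+1}\|\delta^-\|^2+\|\delta^+\|_\Gamma^2$. Since $\|\delta^+\|_\Gamma^2\le\lambda_{d+1}\|\delta^+\|^2$, we have
$$\|\delta^+\|_\Gamma^2\le\omega(\delta),\qquad \min(\|\delta^-\|^2,\|\delta^+\|^2)\le2\omega(\delta)/\lambda_{d+1}. \tag{6}$$
Put $\sigma_d^2=\sum_i\min(\lambda_i,\lambda_{d+1})$, so that $\sigma_d\to0$. For $\psi\ge0$ and $s>0$, define
$$[\psi]_s=\sup_i\,\mathbb E\sup_{v\in\mathbb R}e^{-v^2/2}\,\psi\big(s(V-V_i\phi_i)+s\sqrt{\lambda_i}\,v\,\phi_i\big).$$

**Lemma 3.3.** *Let $F$ be a $\Lambda$-Lipschitz map from a tree with at most $n$ leaves to $\mathcal H$, with $\operatorname{dist}(t,t')\le K\|F(t)-F(t')\|$. For finitely many distinct parameters $t_a$, let $\delta_{ab}=F(t_a)-F(t_b)$, and let $\pi_a$ be the weights of Section 3.1 for the points $F(t_a)$, evaluated at $sV$. Then*
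$$\beta\,\mathbb E\Big[\psi(sV)\sum_{a<b}\pi_a\pi_b\,\omega(\delta_{ab})\Big]\le Cn^2K^2\Lambda\,\sigma_d\,\frac{[\psi]_s}{s}\int\|F'-\Pi_dF'\|^2 .$$

PROOF. Let $m(t)$ be the supremum of the averages of $\|F'-\Pi_dF'\|$ over arcs containing $t$. Each arc lies in one of at most $n^2$ arcs joining two leaves. The Hardy–Littlewood maximal inequality thus gives
$$\int m^2\le Cn^2\int\|F'-\Pi_dF'\|^2 .$$
The ratio $\rho_{ab}=\|\delta_{ab}^+\|/\|\delta_{ab}\|$ is at most $Km(t)$ at every $t$ between $t_a$ and $t_b$.

Fix $i$, and regard the weights as functions of $x_i$, with the other coordinates fixed. For $v\in\mathbb R$, let $h_v(x_i)=\sum_{a:F_i(t_a)>v}\pi_a$. Then
$$h_v'(x_i)=\beta\sum_{F_i(t_b)\le v<F_i(t_a)}\pi_a\pi_b\,\delta_{ab,i}\ \ge0,\qquad \int h_v'\,dx_i\le1 .$$
For each pair in this sum, $F_i$ takes the value $v$ between $t_a$ and $t_b$. Hence $\rho_{ab}^2\le K^2\sum_{t:F_i(t)=v}m(t)^2$. Integrating over $v$ and applying the area formula, we get
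$$\int\beta\sum_{a<b}\pi_a\pi_b\,\rho_{ab}^2\,\delta_{ab,i}^2\,dx_i\le K^2\int m^2|F_i'| .$$
The expectation of the integrand on the left, multiplied by $\psi(sV)$, is therefore at most
$$\frac{[\psi]_s}{s\sqrt{2\pi\lambda_i}}\,K^2\int m^2|F_i'| .$$
Multiply by $\min(\lambda_i,\lambda_{d+1})$ and sum over $i$. By the Cauchy–Schwarz inequality,
$$\sum_i\min(\lambda_i,\lambda_{d+1})\lambda_i^{-1/2}|F_i'|\le\sigma_d\Lambda.\qquad\square$$

PROOF OF THEOREM 3.3(a) AND (b). For curves, replace $Q$ by $Q+\kappa$ throughout. By Lemma 3.2, in both cases the number of leaves and the chord–arc constant are at most $Q^C$.

We apply Lemma 3.1 on $0\le r\le1/2$ to a finite subset $Z$ of the image of $f$. Given $B_r$, both $A_r$ and its inverse have norm at most $\Lambda=2(1+\|B_r\|)$, and $\|(I-\Pi_d)A_rx\|\le\|(I-\Pi_d)x\|$. Lemma 3.3 with $F=A_rf$ gives
$$\beta\,\mathbb E\Big[\psi(X)\sum_{a<b}\pi_a\pi_b\,\omega(\delta_{ab})\,\Big|\,S=s,B_r\Big]\le(\Lambda Q)^C\sigma_d\,\frac{[\psi]_s}s\,W_d . \tag{7}$$

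(a) Take $\nu=0$ and $M=\infty$. By (6), $\Theta_{ab}\ge-2S^2\omega(\delta_{ab})$. Use (7) with constant $\psi$, integrate over $r$, let $\beta\to\infty$, and then let $Z$ become dense. This gives
$$D(A_{1/2}f)\le D(f)+Q^C\sigma_dW_d .$$
The length of $A_{1/2}f$ is at most $L-W_d/4$, so minimality yields $\tau W_d\le4Q^C\sigma_dW_d$. Since $\sigma_d\to0$, we have $W_d=0$ for large $d$. Now apply (1) and Proposition 2.1.

(b) Fix $d\ge3$ and take $\nu=1$, $M=d+1$. Now $B_r$ is a vector, and every moment of $\Lambda$ is bounded uniformly in $d$ and $r$. Identify $g_a$ with the scalar $f_{d+1}(t_a)$. Write $\lambda=\lambda_{d+1}$ and $\gamma=\sup|f_{d+1}|$. By Theorem 3.2, $\gamma\le Q^Ce^{-cd}$.

Condition on $S=s$ and $B_r$. For a pair $a,b$, put $\delta=\delta_{ab}$, let $\bar z$ be the midpoint of $A_rz_a$ and $A_rz_b$, and let $y=\Pi_d(X-\bar z)$. Then
$$g_ay_a-g_by_b=(g_a-g_b)y-\tfrac12(g_a+g_b)\delta^-,\qquad \ell_a-\ell_b=\langle X-\bar z,\delta\rangle .$$
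The second identity and the Cauchy–Schwarz inequality give
$$|\langle y,\delta^-\rangle|\le\|X-\bar z\|\min(\|\delta^-\|,\|\delta^+\|)+|\ell_a-\ell_b| .$$
With $\theta=d\lambda s^2$, the first identity gives
$$\|g_ay_a-g_by_b\|^2\ge(g_a-g_b)^2(\|y\|^2-\theta)-\gamma^2\langle y,\delta^-\rangle^2/\theta .$$

Let $E$ be the set of $x$ such that $\|\Pi_d(x-z)\|^2\le3\theta$ for some midpoint $z$ of two points of $A_rf$. By (6), $\lambda(g_a-g_b)^2\le2\omega(\delta)$. Combining the last two displays with (6), we obtain
$$\Theta_{ab}\ge-\psi_s(X)\,\omega(\delta)-\frac{\gamma^2}{d\theta}(\ell_a-\ell_b)^2, \tag{8}$$
where
$$\psi_s(x)=3s^21_E(x)+\frac{2\gamma^2(\|x\|+\Lambda R)^2}{d\lambda\theta}.$$

Take a $\sqrt\theta/4$-net of $A_rf$. It shows that $E$ is covered by at most $(1+8\Lambda L/\sqrt\theta)^2$ sets of the form $\{\|\Pi_d(x-z)\|^2\le4\theta\}$. The indicator of each has $[\,\cdot\,]_s\le q_d$, by (3) with $\mathcal M=\mathcal L_d\cap\phi_i^\perp$. Also $[\|\cdot\|^2]_s\le s^2\operatorname{tr}\Gamma$. Hence, for any $s_0\in(0,1]$ and $s\ge s_0$,
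$$\frac{[\psi_s]_s}s\le(\Lambda Q)^C(1+s)\,\frac{q_d+\gamma^2}{\lambda^2s_0^3}.$$

We use (8) when $s\ge s_0$. Its last term disappears as $\beta\to\infty$ with $Z$ fixed, because $\beta\pi_a\pi_b(\ell_a-\ell_b)^2\le1/\beta$. When $s<s_0$, we use instead $\Theta_{ab}\ge-2s^2\omega(\delta)$.

Apply (7), average over $S$ and $B_r$, and pass to the limits as in (a). The result is
$$\mathbb ED(A_{1/2}f)-D(f)\le Q^C\Big(s_0+\frac{q_d+\gamma^2}{\lambda^2s_0^3}\Big)W_d .$$
Choose $s_0=e^{-c'd}$ with $c'$ small. By (E), (2) and the bound on $\gamma$, the right side is at most $Q^Ce^{-cd}W_d$.

By (4), the expected length of $A_{1/2}f$ is at most $L-\frac18\int(f_{d+1}')^2$. Minimality now gives
$$\int(f_{d+1}')^2\le Q^Ce^{-cd}\,W_d\qquad\text{for every }d\ge3 .$$
Sum over $d\ge d_0$. Since $W_d$ is nonincreasing, we find $W_{d_0}\le Q^Ce^{-cd_0}W_{d_0}$. This forces $W_{d_0}=0$ once $d_0\ge C\log Q$, and (1) completes the proof. □

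Part (c) follows from the next result, which is proved in the Appendix. Together with Theorem 3.2, it shows that the cost of truncation changes from polynomial to exponential when $d$ is of order $\log(1/\tau)$.

**Proposition 3.1.** *Assume (E) and consider class (C) or (T). For small $\tau$ and $1\le d\le c\log(1/\tau)$, every $f$ with values in $\mathcal L_d$ satisfies $J(f)\ge\inf J+c\,d^{1-p}$.*

### 3.3. Exact optimality for manifolds

Call $\mathcal K$ *analytic* if its elements extend holomorphically to a fixed open set $O\subset\mathbb C^k$ containing $\Omega$, with $\sup_O|g|\le C\|g\|_{\mathcal K}$. The space of the Gaussian kernel is an example.

**Theorem 3.4.** *Let $f$ be a principal manifold. Suppose that either*

*(a) $\mathcal K$ is analytic, or*

*(b) $\alpha=1$ and $\|f(s)-f(t)\|\ge c_f|s-t|$ for some $c_f>0$.*

*Then the span of $f$ is a finite-dimensional principal subspace.*

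PROOF. We first show that there are $K$ and $C_1$, depending on $f$, such that
$$|f_j(s)-f_j(t)|\le C_1\|f_j\|_{\mathcal K}\,\|\Pi_K(f(s)-f(t))\|\qquad\text{for all }j,s,t. \tag{9}$$
In case (b), the Lipschitz constant of $f-\Pi_Kf$ is at most $C_0(\sum_{j>K}\|f_j\|_{\mathcal K}^2)^{1/2}$. This is below $c_f/2$ for large $K$, and (9) follows. In case (a), apply Proposition A.2 to the functions $F_j(s,t)=f_j(s)-f_j(t)$ on $O\times O$.

Fix $j>K$, and use Lemma 3.1 with $\nu=0$, $d=j-1$ and $M=j$, on a finite subset of the image. The first $K$ coordinates do not move, so (9) gives
$$U'(r)\ge-\tfrac12C_1^2\lambda_j\|f_j\|_{\mathcal K}^2\sum_{i\le K}\beta\,\mathbb E\sum_{a<b}\pi_a\pi_bS^2(z_{a,i}-z_{b,i})^2 .$$
By Gaussian integration by parts, the $i$th summand equals $\lambda_i^{-1}\mathbb E[X_i\sum_a\pi_az_{a,i}]$. It is thus at most $R\,\mathbb E|X_i|/\lambda_i$.

Integrate over $[0,1]$, let $\beta\to\infty$, and let the subset become dense. We obtain
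$$D(f-f_j\phi_j)\le D(f)+C_2\lambda_j\|f_j\|_{\mathcal K}^2,$$
with $C_2$ independent of $j$. Deleting the $j$th coordinate lowers $\tau P$ by $\tau\|f_j\|_{\mathcal K}^2$. Therefore $f_j=0$ whenever $C_2\lambda_j<\tau$, and Proposition 2.1 applies. □

## 4. Consequences and further comments

For Brownian motion on $[0,1]$ and its square integrable scale mixtures, $\phi_j(s)=\sqrt2\sin((j-\frac12)\pi s)$ and (E) holds with $p=2$. The observations are nowhere differentiable. Nevertheless, by Theorem 3.2, every function on a principal curve or manifold extends holomorphically to a strip whose width does not depend on $\tau$. By Theorem 3.3, the functions on a principal tree are sine polynomials with $O(\log Q)$ terms.

These conclusions do not follow from the covariance alone. Assume (E), and let $Y$ take each value $\pm(\operatorname{tr}\Gamma)^{1/2}\phi_j$ with probability $\lambda_j/(2\operatorname{tr}\Gamma)$, so that $Y$ has covariance $\Gamma$. A curve through the first $2m$ atoms has $J\le C(m^{1-p}+\tau m)$. Hence $\inf J\le C\tau^{1-1/p}$ for $\tau\le1$. Any set in a $d$-dimensional subspace has $D\ge cd^{1-p}$. An optimal curve or tree for $Y$ thus needs at least $c\tau^{-1/p}$ dimensions.

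Theorem 3.1 applies beyond Definition 2.1. Take any class that is closed under linear maps and in which $\mathbb EP(Af)\le P(f)$ whenever $\mathbb E\|Ax\|^2\le\|x\|^2$ for all $x$. For every $f$ in the class, the infimum of $J$ over $\mathcal L_d$-valued maps is at most $J(f)$ plus $\varepsilon_d$ of the image of $f$. Examples are spline penalties and continuous network decoders on a compact latent space with a squared penalty on the output weights. By Proposition 4.1 of Boente *et al.* (2014), spherical principal components identify the same subspaces, so these population statements also cover that robust first step.

Several questions remain open. We have not proved that every unbranched principal curve is chord–arc, nor that a minimizer for a Sobolev penalty is finite-dimensional when it is not bi-Lipschitz. For those minimizers we have only Theorem 3.2. Our results concern penalized problems, and so cover a length-constrained curve only when it also minimizes a penalized criterion. Finally, Theorem 3.4 gives no explicit bound on the dimension.

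## A. Appendix

**Proposition A.1.** *Minimizers exist in classes (C), (T) and (M).*

PROOF. Take a minimizing sequence with $J(f_n)\le J(0)$. The penalties are bounded, and the distance from the origin to each image is at most $2(\mathbb E\|X\|^2)^{1/2}$. So the images lie in a fixed ball, of radius $R$ say.

For trees, we first bound the number of leaves. Choose a root, let $\mathcal T_t$ consist of $t$ and its descendants, and define $\mu$ as in Lemma 3.2. Delete every non-root point $t$ with $\mu(\mathcal T_t)<\tau$. This increases $D$ by at most the integral of $\mu(\mathcal T_t)$ over the deleted set, so $J$ does not increase. The non-root leaves of the remaining closed subtree have disjoint sets $\mathcal T_t$, each of mass at least $\tau$. Their number is therefore bounded.

After reparametrizing and taking a subsequence, in every class the maps are bounded and equicontinuous on a fixed compact domain. Along a further subsequence, $\langle x,f_n(\cdot)\rangle\to\langle x,f(\cdot)\rangle$ uniformly for each $x$. Weak lower semicontinuity of norms gives $P(f)\le\liminf P(f_n)$, and the same inequality for the distance from each $x$ to the image. Fatou's lemma shows that $f$ is a minimizer. □

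**Proposition A.2.** *Let $F_1,F_2,\dots$ be bounded holomorphic functions on an open set $O\subset\mathbb C^m$, and let $\Omega_0\subset O$ be compact and convex. There are $K$ and $C_1$ such that, for all $j$,*
$$|F_j|\le C_1\Big(\sup_O|F_j|\Big)\sum_{i\le K}|F_i|\qquad\text{on }\Omega_0 .$$

PROOF. We use three classical facts (Grauert and Remmert, 1984; Hörmander, 1990).

1. An increasing sequence of coherent ideal sheaves is eventually constant on each relatively compact set.
2. On a convex open set, every section of the ideal sheaf generated by $F_1,\dots,F_K$ equals $\sum a_iF_i$ with holomorphic $a_i$. This follows from Cartan's Theorem B.
3. These sections form a closed space under locally uniform convergence.

Choose a convex open set $O_1\supset\Omega_0$ that is relatively compact in $O$. By the first fact, for some $K$ every $F_j$ is a section over $O_1$ of the ideal sheaf generated by $F_1,\dots,F_K$. By the other two, $(a_i)\mapsto\sum a_iF_i$ is a continuous surjection onto the Fréchet space of these sections. The open mapping theorem gives a preimage of each $F_j$ with $\sup_{\Omega_0}|a_i|\le C_1\sup_O|F_j|$. □

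PROOF OF PROPOSITION 3.1. We may assume $J(f)\le J(0)+1$, so that some point of $f$ has norm at most $C$. Choose $0<s_0\le s_1$ with $\mathbb P(s_0\le S\le s_1)>0$. Let $m=\ell d$, where the integer $\ell$ is fixed below.

For a small absolute constant $a$, the following event has probability at least $c$, uniformly in $d$ and $\ell$:
$$s_0\le S\le s_1,\qquad \sum_{j\le m}\xi_j^2\le10m,\qquad \|V-\Pi_mV\|^2\le10\sum_{j>m}\lambda_j,\qquad \sum_{d<j\le2d}\xi_j^2\ge ad .$$
On this event, $\operatorname{dist}^2(X,\mathcal L_d)\ge c_3d^{1-p}$ for some $c_3>0$, and $\Pi_mX$ lies in the ellipsoid with semi-axes $s_1\sqrt{10m\lambda_j}$, $j\le m$.

By a comparison of volumes, this ellipsoid has a net of mesh $s_1\sqrt{10m\lambda_m}$ with at most
$$3^m\prod_{j\le m}\sqrt{\lambda_j/\lambda_m}\le e^{Cm}$$
points. On the event, the squared distance from $X$ to the net is at most $Cm^{1-p}$. Fix $\ell$ so large that this is at most $c_3d^{1-p}/2$.

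Insert into $f$, at its point of bounded norm, an excursion that visits the net and returns. For a tree, attach the excursion as a new branch. The added length is at most $e^{Cd}$, and $D$ decreases by at least $cd^{1-p}$. Hence
$$J(f)-\inf J\ge cd^{1-p}-\tau e^{Cd},$$
which proves the claim. □

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6**, 170–176.

[2] Bali, J. L. and Boente, G. (2009). Principal points and elliptical distributions from the multivariate setting to the functional case. *Statistics and Probability Letters*, **79**, 1858–1865.

[3] Boente, G., Salibián Barrera, M. and Tyler, D. E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *Journal of Multivariate Analysis*, **131**, 254–264.

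[4] Buttazzo, G., Oudet, E. and Stepanov, E. (2002). Optimal transportation problems with free Dirichlet regions. In: *Variational Methods for Discontinuous Structures*, Birkhäuser, pp. 41–65.

[5] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[6] Chen, D. and Müller, H.-G. (2012). Nonlinear manifold representations for functional data. *Annals of Statistics*, **40**, 1–29.

[7] Cohen, M. B., Elder, S., Musco, C., Musco, C. and Persu, M. (2015). Dimensionality reduction for $k$-means clustering and low rank approximation. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 163–172.

[8] Delattre, S. and Fischer, A. (2020). On principal curves with a length constraint. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 2108–2140.

[9] Grauert, H. and Remmert, R. (1984). *Coherent Analytic Sheaves*. Springer.

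[10] Hastie, T. and Stuetzle, W. (1989). Principal curves. *Journal of the American Statistical Association*, **84**, 502–516.

[11] Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

[12] Kégl, B., Krzyżak, A., Linder, T. and Zeger, K. (2000). Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **22**, 281–297.

[13] Lu, X. Y. and Slepčev, D. (2013). Properties of minimizers of average-distance problem via discrete approximation of measures. *SIAM Journal on Mathematical Analysis*, **45**, 3114–3131.

[14] Lu, X. Y. and Slepčev, D. (2016). Average-distance problem for parameterized curves. *ESAIM: Control, Optimisation and Calculus of Variations*, **22**, 404–416.

[15] Luschgy, H. and Pagès, G. (2002). Functional quantization of Gaussian processes. *Journal of Functional Analysis*, **196**, 486–531.

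[16] Luschgy, H. and Pagès, G. (2014). Constructive quadratic functional quantization and critical dimension. *Electronic Journal of Probability*, **19**, no. 50, 1–19.

[17] Smola, A. J., Mika, S., Schölkopf, B. and Williamson, R. C. (2001). Regularized principal manifolds. *Journal of Machine Learning Research*, **1**, 179–209.

[18] Tarpey, T., Li, L. and Flury, B. D. (1995). Principal points and self-consistent points of elliptical distributions. *Annals of Statistics*, **23**, 103–112.

[19] Warren, A., Afanassiev, A., Kobayashi, F., Kim, Y.-H. and Schiebinger, G. (2025). Principal curves in metric spaces and the space of probability measures. arXiv:2505.04168.
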